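# Uniform Recovery under Dominating Mixed Smoothness: Sparse Grids Are Optimal in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to recover, in the supremum norm, a function of $d$ variables with bounded mixed derivatives of order $\nu$. Smolyak's sparse grids achieve error $n^{-\nu}(\log n)^{(d-1)(\nu+1)}$ from $n$ samples, and their optimality is a long-standing question. We prove a matching lower bound for every $d\ge2$ and every $\nu>0$. It holds for all deterministic algorithms, even nonlinear ones that choose arbitrary linear measurements adaptively. The same bound gives the number of parameters needed by any linear parametric estimator, for any feature map and any noise level. The proof rests on a new rigidity theorem, which shows that the kernel of mixed integration has no better low-rank approximation in $L^1$, up to a constant, than its hyperbolic cross truncation. We also obtain the sharp uniform rates for mixed derivatives in $L^p$, $p\ge2$, and the sharp Kolmogorov widths in $L^1$.

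## 1 Introduction and Motivation

Uniform error bounds allow a regression estimate to be maximized, or iterated through a Bellman operator, without losing control of the error. With such uses in mind, Maran and Restelli (2024) built a parametric estimator for $\nu$-smooth periodic functions from the de la Vallée Poussin kernel. With $m$ parameters its bias is of order $m^{-\nu/d}$, and it is optimal in both samples and memory. The exponent deteriorates quickly with $d$, so they propose studying functions of *dominating mixed smoothness*.

For these functions the power of $n$ in the rate is the same as in one dimension. The dimension enters only through a power of $\log n$, so finding the effect of $d$ on the rate means finding that power. In the supremum norm it has been unknown even for exact observations. The sparse grids of Smolyak (1963) achieve error

$$\rho(n):=n^{-\nu}(\log n)^{(d-1)(\nu+1)} \tag{1}$$

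from $n$ samples (Temlyakov, 1985). For $\nu=2$ this is the familiar bound $n^{-2}(\log n)^{3(d-1)}$ of numerical analysis (Bungartz and Griebel, 2004). Finding the optimal order is one of the open problems highlighted by Dũng, Temlyakov and Ullrich (2018).

There was reason to doubt that (1) is optimal. Sparse grids are now known to be suboptimal in $L^2$ (Krieg and Ullrich, 2021; Dolbeault, Krieg and Ullrich, 2023). Moreover, the entropy numbers of these classes decay strictly faster than (1), except for one class in dimension two. We show that (1) is nevertheless the right order.

### 1.1 Contributions and paper structure

1. **Optimal sample complexity.** For all $d\ge2$ and $\nu>0$, no deterministic design and no estimator improves on (1) by more than a constant (Theorem 4 and Corollary 5). This holds for the mixed Sobolev class $W^\nu_\infty$ and for the mixed Hölder class $H^\nu_\infty$. To our knowledge the question was open for the first class in every dimension $d\ge2$, and for the second in every dimension $d\ge3$.

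2. **Space complexity of parametric estimators.** To reach uniform error $\varepsilon$, a linear parametric estimator needs of order $\varepsilon^{-1/\nu}(\log 1/\varepsilon)^{(d-1)(1+1/\nu)}$ parameters, however much data it sees (Corollary 6).

3. **A rigidity theorem.** We find the exact order of the best rank-$n$ approximation in $L^1$ of the kernel of mixed integration (Theorems 2 and 3).

4. **Other classes and norms.** We obtain the sharp uniform rate on $W^\nu_p$ for $2\le p<\infty$. We also obtain the sharp Kolmogorov widths and linear sampling rates of $W^\nu_1$ in $L^1$ (Corollary 7).

The upper bounds are classical. The new results are the lower bounds.

**Paper structure.** Section 2 fixes the setting, and Section 3 recalls the sparse-grid estimator. Section 4 states the rigidity theorem, from which Section 5 derives the lower bounds. Section 6 discusses earlier work. Complete proofs are in the appendices.

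## 2 Preliminaries

We work with real periodic functions on $\mathcal X=[0,1)^d$, where $d\ge2$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, $\nu$ and $p$. For $s\in\mathbb Z^d$ we write $|s|=s_1+\dots+s_d$. The order $\le$ and the minimum $\wedge$ act coordinatewise, and $\mathbf 1=(1,\dots,1)$. The exponents $p$ and $q$ are always conjugate.

**Assumption 1** *(Passive design).* The learner fixes deterministic points $x_1,\dots,x_n$ and observes $y_i=f(x_i)+\xi_i$. The $\xi_i$ are independent, centered and $\sigma$-sub-Gaussian, with laws that do not depend on $f$. We allow $\sigma=0$.

**Periodic functions and mixed smoothness.** For $k\in\mathbb Z^d$ let $\bar k=\prod_l\max(1,|k_l|)$. The hyperbolic cross $\{\bar k\le2^j\}$ has $\asymp2^jj^{d-1}$ elements. The kernel of mixed integration, or *Bernoulli kernel*, is the function $F$ with Fourier coefficients

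$$\widehat F(k)=\prod_{l:\,k_l\ne0}(2\pi ik_l)^{-\nu}.$$

Thus $(2\pi)^{-\nu d}\,\bar k^{-\nu}\le|\widehat F(k)|\le\bar k^{-\nu}$. The mixed Sobolev class is

$$W^\nu_p=\{F*\varphi:\ \|\varphi\|_{L^p}\le1\}.$$

For integer $\nu$ it is, up to constants, the set of functions whose derivatives $D^{\alpha}f$ are bounded in $L^p$ whenever $\max_l\alpha_l\le\nu$.

Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The smooth de la Vallée Poussin kernels are $V_j(t)=\sum_k\chi(k/2^j)e^{2\pi ikt}$ for $j\ge0$, and $V_{-1}=0$. For $s\in\mathbb N_0^d$ put

$$\Phi_s(x)=\prod_l(V_{s_l}-V_{s_l-1})(x_l),\qquad F_s=\Phi_s*F.$$

The multipliers $\widehat\Phi_s$ are nonnegative and sum to one. Each is supported where $2^{|s|-d}\le\bar k\le2^{|s|+d}$. Appendix B recalls the standard estimate

$$\|F_s\|_{L^q}\lesssim2^{-(\nu-1/p)|s|}. \tag{2}$$

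The mixed Hölder–Nikol'skii class $H^\nu_\infty$ consists of the continuous $f$ with $\|\Phi_s*f\|_{L^\infty}\le2^{-\nu|s|}$ for all $s$. By (2), $W^\nu_\infty\subset C\,H^\nu_\infty$.

**Assumption 2** *(Mixed smoothness).* The target $f$ lies in $\mathcal F$, where $\mathcal F$ is either $W^\nu_\infty$ or $H^\nu_\infty$, and $\nu>0$.

The mixed analogue of the ball of $\mathcal C^\nu$ is the first class for integer $\nu$, and the second otherwise.

### 2.1 Why packing arguments do not suffice

For isotropic smoothness, lower bounds come from disjoint bumps, or more generally from metric entropy through the inequality of Carl (1981). For mixed smoothness and $\nu>1/2$, the entropy upper bounds of Belinsky (1998) limit what this method can give, as Table 1 shows. Except for $H^\nu_\infty$ in dimension two, a proof of (1) has to use the linearity of the measurements in a stronger way.

| | $W^\nu_\infty$ | $H^\nu_\infty$ |
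|---|---|---|
| Upper bound, sparse grids | $d-1$ | $d-1$ |
| Largest lower bound obtainable from entropy | $\le1/2$ | $\le d/2$ |
| Lower bound, this paper | $d-1$ | $d-1$ |

*Table 1. The exponent $e$ in the uniform error $n^{-\nu}(\log n)^{(d-1)\nu+e}$.*

## 3 The Sparse-Grid Estimator: Design and Bounds

The following construction is due to Smolyak (1963) and Temlyakov (1985). In one variable, replace convolution with $V_j$ by the sum

$$I_jf(t)=2^{-j-2}\sum_{0\le i<2^{j+2}}f(i2^{-j-2})\,V_j(t-i2^{-j-2}),\qquad I_{-1}=0.$$

In $d$ variables set

$$D_s=\bigotimes_l(I_{s_l}-I_{s_l-1}),\qquad S_j=\sum_{|s|\le j}D_s.$$

The operator $S_j$ reads $f$ on a *sparse grid* of at most $m_j:=4^d2^j\binom{j+d-1}{d-1}$ nodes.

> **Algorithm 1.** Given $j\ge1$ and $n\ge m_j$:
> 1. Query every node of the sparse grid $\lfloor n/m_j\rfloor$ times.
> 2. Store the vector $\bar y$ of average responses at the nodes.
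> 3. Return $\widehat f_n=S_j\bar y$.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$\|f-\widehat f_n\|_{L^\infty}\lesssim j^{d-1}\left(2^{-\nu j}+\sigma\sqrt{\frac{m_j\log(2m_j/\delta)}{n}}\right).$$

For fixed $\sigma>0$, tuning $j$ gives the one-dimensional rate $n^{-\nu/(2\nu+1)}$ up to logarithms. Our subject is the first term, which is of order $\rho(m_j)$. We show that no other nodes or features reduce it.

## 4 Low-Rank Approximation of Convolution Kernels

A linear method with $n$ measurements replaces the kernel $F(x-y)$ by a kernel of rank $n$. Its worst-case error on $W^\nu_\infty$ at a point $x$ is the $L^1$ norm in $y$ of the difference. We therefore need to show that a perturbation that is small in $L^1$ cannot lower the rank much.

For $b\in\mathbb N_0^d$, let $E_b$ be the operator that averages over dyadic boxes with sides $2^{-b_1},\dots,2^{-b_d}$. We say that these boxes have *shape* $b$. The Haar decomposition reads

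$$E_b=\sum_{0\le s\le b}\Delta_s,$$

where the $\Delta_s$ are mutually orthogonal projections. In particular $E_bE_c=E_{b\wedge c}$. For an integer $J\ge1$ put

$$P=\sum_{|s|\le J}\Delta_s,\qquad N=2^J\binom{(d-1)(J+1)}{d-1}\asymp2^JJ^{d-1}.$$

We identify kernels with integral operators and write $\|\cdot\|_{\rm tr}$ for the trace norm. We measure rank in a way that tolerates small errors:

$$\Psi(M)=\inf_R\big\{\operatorname{rank}R+\|M-R\|_{\rm tr}\big\}.$$

The functional $\Psi$ is subadditive, is invariant under transposition, and does not increase under composition with a contraction. If $M$ has $k$ singular values that are at least $1$, then $\Psi(M)\ge k$, because $M-R$ retains at least $k-\operatorname{rank}R$ such singular values.

**Theorem 2** *(Rigidity).* There are $w_0$ and $C$, depending only on $d$, such that the following holds for all $w\ge w_0$ and $J\ge1$. Let $K$ be a kernel on $\mathcal X^2$ with $\|K\|_{L^2}^2\le2^{w^{1/5}}N$. Let $A(x,y)=\sum_{i\le m}a_i(x)v_i(y)$ with $a_i,v_i\in L^1$. Then

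$$\Psi(PKP)\le m+w^d\,2^J\|K-A\|_{L^1}+\frac{CN}{\sqrt{\log w}}.$$

The point is that $w$ does not depend on $J$. Some bound on $\|K\|_{L^2}$ is necessary: the kernel of $E_{J\mathbf 1}$ has $L^1$ norm one, yet $\Psi(PE_{J\mathbf 1}P)\asymp N$.

**Proof Sketch.** Each point lies in about $J^{d-1}$ dyadic boxes of volume $2^{-J}$, one of each shape. A direct estimate therefore gives the theorem with $J^{d-1}$ in place of $w^d$, which loses exactly the factor at stake.

We remove this loss by separating the shapes into smaller and smaller groups, each with its own copy of the domain. After deleting a few heavy rows and columns, the error $K-A$ has controlled operator norm. Since $A$ has low rank, the error then has controlled $L^2$ norm too, so it cannot concentrate on very small sets. Boxes of very different shapes have very small intersections. Hence different groups see essentially disjoint parts of the error, and its $L^1$ mass is shared among the copies without being duplicated.

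Each round replaces the diameter of the groups by its square root, and the losses are summable. Once the groups have bounded size, the direct estimate suffices. The full proof is in Appendix C. ∎

For $2\le p\le\infty$ and $\nu>1/p$, define

$$\rho_p(n)=n^{-(\nu-1/p)}(\log n)^{(d-1)(\nu+1-2/p)},$$

so that $\rho_\infty=\rho$.

**Theorem 3.** Let $2\le p\le\infty$, $\nu>1/p$ and $n\ge2$. For all $a_i,v_i\in L^q(\mathcal X)$,

$$\Big\|F(x-y)-\sum_{i=1}^na_i(x)v_i(y)\Big\|_{L^q(\mathcal X^2)}\gtrsim\rho_p(n).$$

For $q=1$, estimate (2) shows that the truncation $\sum_{|s|\le j}F_s(x-y)$ attains this order.

## 5 Lower bound

By duality, Theorem 3 produces a large smooth function that the measurements cannot see.

**Theorem 4.** Let $2\le p\le\infty$, $\nu>1/p$ and $n\ge2$. For any bounded linear functionals $\lambda_1,\dots,\lambda_n$ on $C(\mathcal X)$, there is $f\in W^\nu_p$ with

$$\lambda_1(f)=\dots=\lambda_n(f)=0\qquad\text{and}\qquad\|f\|_{L^\infty}\gtrsim\rho_p(n).$$

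**Corollary 5** *(Sample complexity).* Let $\mathcal F$ be as in Assumption 2, and let $n\ge m_1$.

1. Under Assumption 1, for every design and every estimator there is $f\in\mathcal F$ such that $\|f-\widehat f_n\|_{L^\infty}\gtrsim\rho(n)$ with probability at least $1/2$.
2. Every deterministic algorithm that makes $n$ exact, adaptively chosen, bounded linear measurements has worst-case uniform error $\gtrsim\rho(n)$ on $\mathcal F$.
3. Suppose that $\sigma\sqrt{\log(2n/\delta)}\le n^{-\nu}(\log n)^{(d-1)\nu}$, as is the case when $\sigma=0$. Then Algorithm 1, with the largest admissible $j$, has error $\lesssim\rho(n)$ with probability at least $1-\delta$.

In the language of approximation theory, the sampling, linear and Gelfand widths of both classes in the uniform norm are all of order $\rho(n)$. The lower bounds also apply to the non-periodic classes, which contain the periodic ones.

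Call $\widehat f=\sum_{i\le m}\widehat\theta_i\phi_i$ a *linear parametric estimator* if the features $\phi_i$ are fixed bounded functions and each $\mathbb E\widehat\theta_i$ is a bounded linear functional of $f\in C(\mathcal X)$. The design may be random and of any size. Examples are Algorithm 1 and the estimator of Maran and Restelli (2024).

**Corollary 6** *(Space complexity).* Every linear parametric estimator with $m\ge2$ parameters satisfies

$$\sup_{f\in\mathcal F}\mathbb E\|f-\widehat f\|_{L^\infty}\gtrsim\rho(m).$$

Consequently, as $\varepsilon\to0$, the least number of parameters with which such an estimator can reach expected error $\varepsilon$ is $\asymp\varepsilon^{-1/\nu}(\log1/\varepsilon)^{(d-1)(1+1/\nu)}$.

For $\nu>1/2$, the bound of Belinsky (1998) shows that $O(\varepsilon^{-1/\nu}(\log1/\varepsilon)^{d-1+1/(2\nu)})$ bits describe any $f\in W^\nu_\infty$ to accuracy $\varepsilon$. The parameters of a linear estimator thus outnumber the necessary bits by a factor $\gtrsim(\log1/\varepsilon)^{(d-3/2)/\nu}$. In the isotropic case the two counts have the same order, which is why the estimator of Maran and Restelli is optimal in memory. Under mixed smoothness no choice of features restores that property.

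**Corollary 7** *(Other classes and norms).*

1. For $2\le p<\infty$ and $\nu>1/p$, the optimal worst-case uniform error on $W^\nu_p$ from $n$ exact samples, or from $n$ linear measurements, is $\asymp\rho_p(n)$. Sparse grids attain it.
2. For $\nu>0$, the Kolmogorov width satisfies
$$\inf_{\dim\mathcal V\le n}\ \sup_{f\in W_1^\nu}\operatorname{dist}_{L^1}(f,\mathcal V)\asymp\rho(n).$$
For $\nu>1$, the optimal $L^1$ error of a linear algorithm using $n$ samples of $f\in W_1^\nu$ has the same order.

## 6 Related works

**Sparse grids in the uniform norm.** The upper bounds come from Smolyak (1963) and Temlyakov (1985, 1993); see also Byrenheid and Ullrich (2017). Among the classes treated here, we know of two cases in which a matching lower bound was available. The first is the Hilbert case $W_2^\nu$ (Temlyakov, 1993), where Theorem 3 reduces to a sum of squared singular values. The second is $H^\nu_\infty$ for $d=2$. It follows from the small ball inequality of Talagrand (1994), in the trigonometric form of Temlyakov (1995).

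**Sampling in other norms.** For $W_2^\nu$ in $L^2$, function values are as good as arbitrary linear measurements (Dolbeault, Krieg and Ullrich, 2023). The preprint *Optimal sampling recovery of functions with mixed smoothness* (2026) obtains the order $n^{-\nu}(\log n)^{(d-1)\nu}$ for $W_p^\nu$ in $L^p$, when $1<p<\infty$ and $\nu>\max(1/p,1/2)$. Our results settle linear sampling at both endpoints $p=1$ and $p=\infty$, where the order is larger by $(\log n)^{d-1}$.

**Entropy.** Bilyk, Neumayer and Ullrich (2026) solved the small ball problem for the Brownian sheet by determining uniform-norm entropy numbers of mixed smoothness classes. Malykhin and Temlyakov (2026) continue that study. We do not use these results, and Table 1 shows that entropy alone cannot give ours.

**Rigidity.** Matrix rigidity originates with Valiant (1977). We take the view of widths as rigidity problems from Kashin, Malykhin and Ryutin (2018) and Malykhin (2024). Large singular values do not by themselves imply rigidity, as Hadamard matrices show (Alman and Williams, 2017). Theorem 2 relies on the geometry of dyadic boxes. Schur's test, Vitali-type packing and Hahn–Banach duality are standard tools, and the treatment of adaptive measurements is due to Bakhvalov (1971).

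## 7 Conclusions

Under dominating mixed smoothness, each additional variable multiplies the optimal uniform error by a factor of order $(\log n)^{\nu+1}$. This holds whether $n$ counts exact samples, general linear measurements or the parameters of a linear estimator. Sparse grids are optimal in all three senses.

### 7.1 Future works

Three questions are not answered here. First, our sample lower bound concerns deterministic designs, and does not cover randomized designs whose guarantee holds separately for each $f$. Second, we do not determine the power of the logarithm in the minimax risk when the noise dominates. Third, our constants depend very poorly on $d$.

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $F$, $F_s$ | Bernoulli kernel and its frequency blocks |
| $\rho$, $\rho_p$ | Optimal rates |
| $E_b$, $\Delta_s$, $P$ | Dyadic averages, Haar projections, and their sum up to level $J$ |
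| $N$ | Upper bound on the rank of $P$, of order $2^JJ^{d-1}$ |
| $\Psi$ | Rank up to an error in trace norm |
| $T_b$ | Vectors of level $J$ below $b$ (Appendix C.1) |
| $\mu$ | Lebesgue measure multiplied by $2^J$ (Appendix C.2) |

## B Proofs of Sections 2 and 3

**Proof of (2).** The function $F_s$ is a tensor product, so consider one variable and $j\ge1$. The coefficients of the $j$-th block are $2^{-\nu j}\zeta(k/2^j)$, where

$$\zeta(\xi)=(\chi(\xi)-\chi(2\xi))(2\pi i\xi)^{-\nu}$$

is smooth and compactly supported. By Poisson summation, the block has $L^1$ norm $\lesssim2^{-\nu j}$ and $L^\infty$ norm $\lesssim2^{(1-\nu)j}$. Hölder's inequality gives (2). In particular, $F=\sum_sF_s$ converges in $L^q$ when $\nu>1/p$. ∎

**Proof of Theorem 1.** Poisson summation also shows that the $I_j$ are uniformly bounded in the supremum norm. Hence so are the $D_s$.

The operator $I_j$ reproduces trigonometric polynomials of degree at most $2^j$, because their aliases lie outside the spectrum of $V_j$. Therefore $D_s(\Phi_t*f)=0$ unless $t\ge s-\mathbf 1$, and $\sum_sD_s(\Phi_t*f)=\Phi_t*f$. The double series over $s$ and $t$ converges absolutely, so

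$$\|f-S_jf\|_{L^\infty}\lesssim\sum_{|s|>j}\ \sum_{t\ge s-\mathbf 1}\|\Phi_t*f\|_{L^\infty}. \tag{3}$$

For $f\in\mathcal F$, the right side is $\lesssim\sum_{|s|>j}2^{-\nu|s|}\lesssim2^{-\nu j}j^{d-1}$.

The sum defining $S_j$ telescopes in $s_d$. Thus $S_j$ maps node values bounded by $1$ to a function bounded by $Cj^{d-1}$. The averaged noise at each node is sub-Gaussian with variance proxy at most $2\sigma^2m_j/n$. A union bound over the nodes finishes the proof. ∎

## C Proofs of Section 4

In C.1 to C.3, all constants depend only on $d$.

### C.1 Separating the shapes

For $b\in\mathbb Z^d$ with $|b|\ge J$, call $|b|-J$ the *order* of $b$, and set

$$T_b=\{t\in\mathbb Z^d:\ t\le b,\ |t|=J\}.$$

Negative coordinates are allowed here to simplify the counting. If $b$ has order $u$, then $\#T_b=\binom{u+d-1}{d-1}$. We use three elementary facts:

- $N=2^J\,\#T_{J\mathbf 1}$.
- Raising the order from $u\ge1$ to $u'$ multiplies $\#T_b$ by at most $(u'/u)^{d-1}$.
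- $T_b$ and $T_c$ are disjoint if and only if $|b\wedge c|<J$.

**Lemma 8.** Let $v$ be sufficiently large and let $g=\lfloor v^{1/8}\rfloor$. Every $b\in\mathbb N_0^d$ of order in $[0,v]$ has a set of *children* $c\in\mathbb N_0^d$, with $c\le b$ and of order in $[0,\sqrt v]$, such that:

(a) distinct children satisfy $|c\wedge c'|\le J-g$;

(b) at most $C\,\#T_b/\sqrt{\log v}$ nonnegative vectors of $T_b$ lie below no child.

**Proof.** If $b$ has order at most $\sqrt v$, let $b$ be its own only child. Otherwise put $M=\lfloor\sqrt{\log v}\rfloor$ and $u_i=dgM^{M+1-i}$ for $1\le i\le M$. Since $M^M=v^{o(1)}$, we have $u_1\le\sqrt v$ for large $v$.

We select vectors in $M$ rounds. In round $i$, add a maximal collection of vectors $c\le b$ in $\mathbb Z^d$ of order $u_i$, subject to all the selected sets $T_c$ being disjoint. Let $\pi_i$ be the fraction of $T_b$ covered after round $i$, with $\pi_0=0$.

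Take $s\in T_b$ and choose $c$ of order $u_i$ with $s\le c\le b$. By maximality, $T_c$ shares a point $t$ with some $T_{c'}$ selected by round $i$. Then

$$s\le c\le t+u_i\mathbf 1\le c'+u_i\mathbf 1.$$

So the enlarged sets $T_{c'+u_i\mathbf 1}$ cover $T_b$. The enlargement multiplies the size by at most $(1+d/M)^{d-1}$ if $c'$ comes from an earlier round, and by at most $(1+d)^{d-1}$ otherwise. Hence

$$1\le(1+C/M)\,\pi_{i-1}+C(\pi_i-\pi_{i-1}).$$

Some round has $\pi_i-\pi_{i-1}\le1/M$, and so $\pi_M\ge1-C/M$.

Now replace every selected $c$ by $c-g\mathbf 1$. This gives (a). It lowers each order by a fraction at most $1/M$, so it uncovers a further fraction at most $C/M$ of $T_b$. Finally, discard the vectors with a negative coordinate. No nonnegative vector lies below them, so (b) holds. ∎

### C.2 One refinement step

A *family* is a finite list $\mathcal B$ of vectors $b\in\mathbb N_0^d$ of nonnegative order such that

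$$2^J\sum_{b\in\mathcal B}\#T_b\le N.$$

Its order is the largest order of its members. Replacing each member by its children gives another family, since the sets $T_c$ of the children of $b$ are disjoint subsets of $T_b$.

Let $\Omega_{\mathcal B}$ be the disjoint union, over $b\in\mathcal B$, of the partitions of $\mathcal X$ into boxes of shape $b$. Each copy carries the measure $\mu=2^J\,dx$. A function on this finite measure space is a list $u=(u_b)$ with $u_b=E_bu_b$.

In C.2 and C.3, kernels and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\mu$. For a kernel, $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

Let $P_{\mathcal B}$ be the projection that applies $P$ to each component. Every $s$ with $0\le s\le b$ and $|s|\le J$ lies below some nonnegative $t\in T_b$. Therefore

$$PE_b\preceq\sum_{t\in T_b,\ t\ge0}E_t.$$

Each such $E_t$ has rank $2^J$, and its kernel equals $1$ on the diagonal. It follows that

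$$\operatorname{rank}P_{\mathcal B}\le N,\qquad\|P_{\mathcal B}(\cdot,x)\|_2^2=P_{\mathcal B}(x,x)\le\max_{b\in\mathcal B}\#T_b. \tag{4}$$

A *configuration* consists of two families $\mathcal B_1,\mathcal B_2$ and three kernels $K=A+G$ on $\Omega_{\mathcal B_1}\times\Omega_{\mathcal B_2}$. Write $P_i=P_{\mathcal B_i}$. The *value* of the configuration is $\psi=\Psi(P_1KP_2)$.

**Lemma 9.** Let $v$ be sufficiently large, $g=\lfloor v^{1/8}\rfloor$ and $\theta=2^{g/20}$. Suppose that both families of a configuration have order at most $v$, and that

$$\|K\|_2^2\le\theta N,\qquad\operatorname{rank}A\le2N,\qquad\|G\|_1\le2N.$$

Then there is a configuration $K'=A'+G'$, with the same first family and with a second family of order at most $\sqrt v$, such that

$$\|K'\|_2\le\|K\|_2+\frac{\sqrt N}{\theta},\qquad\operatorname{rank}A'\le\operatorname{rank}A+\frac N\theta,\qquad\|G'\|_1\le\|G\|_1+\frac N\theta.$$

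Its value $\psi'$ satisfies $\psi\le\psi'+CN/\sqrt{\log v}$.

**Proof.** Put $L=v^d$. For large $v$ we have $3L^2\le\theta$, and $\#T_b\le L$ for all members of both families. In particular, each member has at most $L$ children.

**(Part 1: Deleting heavy rows and columns.)** Let

$$X_1=\{x:\|G(x,\cdot)\|_1>\theta^3\},\qquad X_2=\{y:\|G(\cdot,y)\|_1>\theta^3\}.$$

Each set has measure at most $2N\theta^{-3}$. Let $Z_i$ be multiplication by the indicator of the complement of $X_i$. Put $\tilde K=Z_1KZ_2$, and define $\tilde A$ and $\tilde G$ in the same way. Then $\tilde K=\tilde A+\tilde G$, and neither the rank nor the two norms have increased.

By (4), $\|P_i(I-Z_i)\|_2^2\le2LN\theta^{-3}$. We have $K-\tilde K=(I-Z_1)K+Z_1K(I-Z_2)$. The trace norm of a product is at most the product of the Hilbert–Schmidt norms, so

$$\|P_1(K-\tilde K)P_2\|_{\rm tr}\le2\sqrt{2LN\theta^{-3}}\,\sqrt{\theta N}\le3\sqrt L\,N/\theta. \tag{5}$$

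**(Part 2: Low rank prevents concentration.)** All rows and columns of $\tilde G$ have $L^1$ norm at most $\theta^3$. By Schur's test, its operator norm is at most $\theta^3$. Let $\Pi$ be the orthogonal projection onto the range of $\tilde A$. Then $(I-\Pi)\tilde G=(I-\Pi)\tilde K$, and hence

$$\|\tilde G\|_2^2=\|\Pi\tilde G\|_2^2+\|(I-\Pi)\tilde K\|_2^2\le2N\theta^6+\theta N\le3\theta^6N. \tag{6}$$

**(Part 3: Passing to the children.)** Let $\mathcal B_2'$ consist of the children, given by Lemma 8, of all $b\in\mathcal B_2$. Put $P_2'=P_{\mathcal B_2'}$. Define an operator $U$ from functions on $\Omega_{\mathcal B_2}$ to functions on $\Omega_{\mathcal B_2'}$ by

$$(Uu)_c=E_cu_b\qquad\text{for each child }c\text{ of }b.$$

On the range of $\Delta_s$ in component $b$, the operator $U^*U$ is multiplication by the number of children $c\ge s$ of $b$. Let $Q$ be the projection onto the sum of those ranges for which this number is exactly one. Put $U_1=UQ$ and $U_2=U-U_1$. Then

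$$U_1^*U_1=Q,\qquad U_1P_2=P_2'U_1.$$

In particular, $U_1$ is a contraction.

If $s$ lies below two children $c\ne c'$, the range of $\Delta_s$ is contained in that of $E_{c\wedge c'}$. By Lemma 8(a), all such ranges have total dimension at most

$$\sum_b(\#T_b)^2\,2^{J-g}\le LN2^{-g}\le N/\theta.$$

If $s$ lies below no child, $U$ vanishes on the range of $\Delta_s$. If in addition $|s|\le J$, then $s$ lies below a nonnegative $t\in T_b$ that is itself below no child. By Lemma 8(b), these last ranges have total dimension at most $CN/\sqrt{\log v}$. Consequently

$$\operatorname{rank}U_2\le N/\theta,\qquad\operatorname{rank}P_2(I-Q)\le CN/\sqrt{\log v}. \tag{7}$$

**(Part 4: The error is not duplicated.)** Fix $x$ and let $u=\tilde G(x,\cdot)$. The corresponding row of $\tilde GU^*$ is $Uu$. For a child $c$ of $b$, let

$$Y_c=\{E_c|u_b|>\theta^{-3}\}.$$

Split $Uu=u'+u''$, where $u'_c=1_{Y_c}E_cu_b$. Let $G'$ and $G''$ be the kernels with rows $u'$ and $u''$.

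We have $|u''|\le\theta^{-3}$ and $\|u''\|_1\le L\|u\|_1$. Integrating over $x$ gives

$$\|G''\|_2^2\le2LN\theta^{-3}\le N/\theta^2. \tag{8}$$

For distinct children $c,c'$ of $b$, boxes of shape $c\wedge c'$ have measure at least $2^g$. Therefore

$$\mu(Y_c\cap Y_{c'})\le\theta^6\big\langle E_c|u_b|,E_{c'}|u_b|\big\rangle=\theta^6\big\|E_{c\wedge c'}|u_b|\big\|_2^2\le\theta^62^{-g}\|u_b\|_1^2.$$

The set $Y_c$ is a union of boxes of shape $c$, so $\|u_c'\|_1\le\int_{Y_c}|u_b|\,d\mu$. Also $\sum_c1_{Y_c}\le1+\sum_{c\ne c'}1_{Y_c\cap Y_{c'}}$. By Cauchy–Schwarz and $2^{g/2}=\theta^{10}$,

$$\|u'\|_1\le\|u\|_1+\sum_b\sum_{c\ne c'}\mu(Y_c\cap Y_{c'})^{1/2}\|u_b\|_2\le\|u\|_1+L^2\theta^{-7}\|u\|_1\|u\|_2.$$

Now integrate over $x$. Since $\|u\|_1\le\theta^3$, Cauchy–Schwarz and (6) give

$$\|G'\|_1\le\|G\|_1+L^2\theta^{-7}(2\theta^3N)^{1/2}(3\theta^6N)^{1/2}\le\|G\|_1+N/\theta.$$

**(Part 5: The new configuration.)** Set

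$$K'=\tilde KU_1^*-G'',\qquad A'=\tilde AU^*-\tilde KU_2^*.$$

Since $\tilde KU^*=\tilde AU^*+G'+G''$, we have $K'=A'+G'$. The bounds on $\operatorname{rank}A'$ and $\|K'\|_2$ follow from (7) and (8). Finally,

$$P_1\tilde KP_2=P_1(K'+G'')P_2'U_1+P_1\tilde KP_2(I-Q).$$

By (4) and (8), $\|P_1G''P_2'\|_{\rm tr}\le\sqrt N\,\|G''\|_2\le N/\theta$. Together with (5) and (7), this yields

$$\psi\le\psi'+\frac N\theta+\frac{CN}{\sqrt{\log v}}+\frac{3\sqrt L\,N}\theta\le\psi'+\frac{C'N}{\sqrt{\log v}}.\qquad∎$$

### C.3 Proof of Theorem 2

Put $\Gamma=2^J\|K-A\|_{L^1}$. We may assume that $m\le N$ and $\Gamma\le N$, since $\Psi(PKP)\le\operatorname{rank}P\le N$.

Start with $\mathcal B_1=\mathcal B_2=\{J\mathbf 1\}$, and compose $K$, $A$ and $G=K-A$ on both sides with $E_{J\mathbf 1}$. Averaging contracts both $L^1$ and $L^2$. Passing from Lebesgue measure to $\mu$ divides the kernel of an operator by $2^J$. This preserves its Hilbert–Schmidt norm and multiplies its $L^1$ norm by $2^J$. We obtain a configuration of value $\Psi(PKP)$ with

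$$\|K\|_2^2\le2^{w^{1/5}}N,\qquad\operatorname{rank}A\le m,\qquad\|G\|_1\le\Gamma.$$

Let $v_k=w^{2^k}$, and let $\theta_k$ be the corresponding parameter in Lemma 9. In particular $\theta_1=2^{\lfloor w^{1/4}\rfloor/20}$. If $w_0$ is large enough, then

$$2\sum_{k\ge1}\theta_k^{-1}\le w^{-2d},\qquad\big(2^{w^{1/5}/2}+1\big)^2\le\theta_1.$$

Choose $k_1\ge1$ with $v_{k_1}\ge(d-1)J$. For $k=k_1,\dots,1$, apply Lemma 9 with $v=v_k$, first to the second family and then, after transposing, to the first. The two displayed inequalities ensure that its hypotheses hold at every step.

At the end both families have order at most $w$. The final configuration satisfies

$$\operatorname{rank}A\le m+w^{-2d}N,\qquad\|G\|_1\le\Gamma+w^{-2d}N.$$

Its value is smaller than the initial one by at most $\sum_{k\ge1}CN/\sqrt{2^k\log w}\le C'N/\sqrt{\log w}$.

For the final configuration, write

$$P_1GP_2=\iint G(x,y)\;P_1(\cdot,x)\otimes P_2(\cdot,y)\;d\mu(x)\,d\mu(y).$$

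By (4), each of these rank-one operators has trace norm at most $(w+1)^{d-1}\le w^d$. The final value is therefore at most $\operatorname{rank}A+w^d\|G\|_1$. The theorem follows. ∎

### C.4 Proof of Theorem 3

We need a standard Jackson inequality for the Haar system.

**Lemma 10.** For $0<\beta<1$ and every trigonometric polynomial $f$,

$$\|(I-P)f\|_{L^2}^2\le C_{\beta,d}\,4^{-\beta J}\sum_k\bar k^{2\beta}|\widehat f(k)|^2.$$

**Proof.** In one variable, split $f$ at frequency $2^i$. Apply the Poincaré inequality on dyadic intervals to the low-frequency part. For $i\ge1$ this gives

$$\|\Delta_if\|_{L^2}^2\le C\sum_k\min(1,4^{-i}k^2)\,|\widehat f(k)|^2.$$

Multiplying by $4^{\beta i}$ and summing,

$$\sum_{i\ge0}4^{\beta i}\|\Delta_if\|_{L^2}^2\le C_\beta\sum_k\max(1,|k|)^{2\beta}|\widehat f(k)|^2.$$

This is a bound on an operator between Hilbert spaces, so it passes to the $d$-fold tensor product. It remains to keep the terms with $|s|>J$. ∎

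**Proof of Theorem 3.** Let $j\ge1$ be the least integer with $n_0:=2^jj^{d-1}\ge n$, so that $n_0\asymp n$. Let $h$ be a large integer, to be fixed last. Until then, no constant depends on $h$. Write

$$F=F^{\rm lo}+F^{\rm mid}+F^{\rm hi},$$

where the three terms collect the blocks $F_s$ with $|s|\le j$, with $j<|s|\le j+h$, and with $|s|>j+h$. We use the same symbols for the corresponding convolution kernels.

**(Part 1: Many large singular values.)** The set $\{\bar k\le2^{j+d}\}$ has at most $C_1n_0$ elements, so $\operatorname{rank}F^{\rm lo}\le C_1n_0$. Fix an integer constant $a$ such that

$$\#\{k:\ 2^{j+d}<\bar k\le2^{j+a}\}\ge(C_1+2)n_0.$$

If $h\ge a+d$, the Fourier coefficients of $F^{\rm mid}$ and $F$ agree on this set. Put

$$\kappa=2(2\pi)^{\nu d}\,2^{\nu(j+a)},\qquad K_0=\kappa F^{\rm mid}.$$

Then $K_0$ has at least $(C_1+2)n_0$ singular values that are at least $2$.

The multiplier of $K_0$ is bounded by $\kappa\bar k^{-\nu}$ and is supported where $2^{j-d}\le\bar k\le2^{j+h+d}$. It follows that

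$$\|K_0\|_{L^2}^2\lesssim2^hh^{d-1}n_0. \tag{9}$$

By Lemma 10 with $\beta=\min(\nu,1/2)$, both $(I-P)K_0$ and $K_0(I-P)$ have operator norm $\lesssim2^{-\beta(J-j)}$. Take $J=j+a'$, with the constant $a'$ so large that both norms are at most $1/2$. Then $N\asymp n_0$, and $K_0-PK_0P$ has operator norm at most $1$. Hence

$$\Psi(PK_0P)\ge(C_1+2)n_0. \tag{10}$$

**(Part 2: Applying rigidity.)** Let $A_0(x,y)=\sum_{i\le n}a_i(x)v_i(y)$ and $R=F-A_0$. Define $\eta$ by

$$\eta N=2^{J(2-q)}\kappa^q\|R\|_{L^q}^q.$$

We claim that $\eta\gtrsim1$, and may assume $\eta\le1$.

Split $\kappa R=R_1+R_2$, where $R_1$ is the part on which $|\kappa R|>2^J$. Since $1\le q\le2$,

$$2^J\|R_1\|_{L^1}\le\eta N,\qquad\|R_2\|_{L^2}^2\le\eta N.$$

Put $K=K_0-R_2$ and $A=\kappa(A_0-F^{\rm lo})$. Then $A$ has rank at most $(C_1+1)n_0$, and $K-A=R_1-\kappa F^{\rm hi}$. By (2),

$$2^J\kappa\,\|F^{\rm hi}\|_{L^1}\lesssim2^J\,2^{-\nu h}(j+h)^{d-1}\lesssim2^{-\nu h}h^{d-1}N.$$

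By (9), $\|K\|_{L^2}^2\le2^{2h}N$ once $h$ is large. So Theorem 2 applies with $w=(2h)^5$. Combining it with (10) and with $\|PR_2P\|_{\rm tr}\le\sqrt\eta\,N$, we get

$$\frac{n_0}N\le\sqrt\eta+(2h)^{5d}\big(\eta+C2^{-\nu h}h^{d-1}\big)+\frac C{\sqrt{\log h}}.$$

The left side is at least a positive constant that does not depend on $h$. Fix $h$ so large that the terms not involving $\eta$ add up to at most half of that constant. Then $\eta\gtrsim1$.

**(Part 3: The rate.)** By the definition of $\eta$,

$$\|R\|_{L^q}\gtrsim N^{1/q}\,2^{J(1-2/q)}\kappa^{-1}\asymp2^{-j(\nu-1/p)}\,j^{(d-1)/q}.$$

Since $j\asymp\log n$ and $2^j\asymp n/(\log n)^{d-1}$, this is $\asymp\rho_p(n)$. ∎

## D Proofs of Section 5

Let $\mathcal V\subset L^q$ be a subspace of dimension at most $n$. Theorem 3 implies

$$\max_x\operatorname{dist}_{L^q}\big(F(x-\cdot),\mathcal V\big)\gtrsim\rho_p(n),\qquad\max_y\operatorname{dist}_{L^q}\big(F(\cdot-y),\mathcal V\big)\gtrsim\rho_p(n). \tag{11}$$

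Indeed, translation is continuous in $L^q$. We can therefore choose nearly best approximants from $\mathcal V$ that are piecewise constant in the translation parameter. They form a kernel of rank at most $n$, to which Theorem 3 applies.

**Proof of Theorem 4.** Each $\lambda_i$ is a finite signed measure. The function $v_i(y)=\int F(x-y)\,d\lambda_i(x)$ lies in $L^q$, and $\lambda_i(F*\varphi)=\int v_i\varphi$. Let $\mathcal V$ be the span of the $v_i$, and let $x$ attain the first maximum in (11).

By the Hahn–Banach theorem, there is $\varphi$ with $\|\varphi\|_{L^p}\le1$ that annihilates $\mathcal V$ and satisfies

$$\int F(x-y)\varphi(y)\,dy=\operatorname{dist}_{L^q}\big(F(x-\cdot),\mathcal V\big).$$

Take $f=F*\varphi$. ∎

**Proof of Corollary 5.** For part 1, apply Theorem 4 with $p=\infty$ to the evaluations at the design points. After multiplying by a constant, we obtain $f\in\mathcal F$ that vanishes on the design and has $\|f\|_{L^\infty}\gtrsim\rho(n)$. The data have the same law under $f$ and $-f$. Any output is at distance at least $\|f\|_{L^\infty}$ from one of these two functions. For one of them, this happens with probability at least $1/2$.

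For part 2, run the algorithm on the zero function and apply Theorem 4 to the functionals it chooses. On $f$ and on $-f$ it makes the same measurements, receives only zeros, and returns the same output.

For part 3, the largest $j$ with $m_j\le n$ satisfies $2^j\asymp n/(\log n)^{d-1}$. Substitute it in Theorem 1. ∎

**Proof of Corollary 6.** Apply Theorem 4 to the functionals $f\mapsto\mathbb E\widehat\theta_i$. This gives $f\in\mathcal F$ with $\mathbb E\widehat f=0$ and $\|f\|_{L^\infty}\gtrsim\rho(m)$. Jensen's inequality yields the lower bound.

Conversely, Algorithm 1 has at most $m_j$ parameters and bias $\lesssim\rho(m_j)$. Its expected stochastic error tends to zero as $n\to\infty$. Solving $\rho(m)\asymp\varepsilon$ gives the stated count. ∎

**Proof of Corollary 7.** In part 1, the lower bound follows from Theorem 4 as in Corollary 5.

For the upper bound, consider the map $\varphi\mapsto(2^{\nu|s|}F_s*\varphi)_s$. It is bounded from $L^2$ to $\ell^2(L^2)$ by Parseval's identity, and from $L^\infty$ to $\ell^\infty(L^\infty)$ by (2). By interpolation it is bounded from $L^p$ to $\ell^p(L^p)$. Nikol'skii's inequality then gives, for $f\in W_p^\nu$,

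$$\|\Phi_t*f\|_{L^\infty}\le2^{-(\nu-1/p)|t|}\gamma_t,\qquad\|\gamma\|_{\ell^p}\lesssim1.$$

Insert this in (3) and write $t=s+e$ with $e\ge-\mathbf 1$. Apply Hölder's inequality in $s$, and sum the geometric series in $e$. The result is

$$\|f-S_jf\|_{L^\infty}\lesssim2^{-(\nu-1/p)j}\,j^{(d-1)/q}\asymp\rho_p(m_j).$$

In part 2, every translate of $F$ is an $L^1$ limit of elements of $W_1^\nu$. The lower bound on the width is therefore the second inequality in (11), with $q=1$.

For the upper bound, approximate $F*\varphi$ by $\sum_{|s|\le j}F_s*\varphi$. This function lies in a fixed space of dimension $\lesssim2^jj^{d-1}$. By (2), its $L^1$ error is $\lesssim2^{-\nu j}j^{d-1}$.

Finally, a linear algorithm with $n$ samples takes values in a space of dimension at most $n$, so the width bounds its error from below. Temlyakov (1985) proved that, for $\nu>1$, Smolyak's algorithm with $n$ nodes has $L^1$ error $\lesssim\rho(n)$ on $W_1^\nu$, which is the matching upper bound. ∎
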